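# Quantum compilation and inductive inference with unknown gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [R. Freivalds, R.F. Bonner, Quantum inductive inference by finite automata, Theoretical Computer Science 397 (2008) 70–76] separated quantum from probabilistic learning by finite automata, and asked what happens when the parameters of the quantum automaton are slightly wrong. We show that its gates need not be known even approximately. Our main result is a Solovay–Kitaev theorem for unknown gates: in each fixed dimension, one randomized compiler, which is never shown the gates, serves every universal gate set of a given size. It implements all unitaries within $\epsilon$, up to one common change of basis, by words of length polylogarithmic in $1/\epsilon$. It uses no inverses, trusted gates, ancillas or measurements. As a consequence, a single class of recursive functions is identified in the limit with probability 1 by a quantum finite automaton, whichever universal pair of gates is built into it. No probabilistic finite automaton identifies this class with any fixed positive probability.

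*Keywords:* Quantum computation; Solovay–Kitaev theorem; Automata; Inductive inference

## 1. Introduction

R. Solovay and A. Kitaev [13] established that the choice of gates in a quantum computer hardly matters. See Dawson and Nielsen [7] for an exposition. A finite set of unitary operators on $\mathbb C^d$, called *gates*, is *universal* if its products are dense in the unitary group, up to scalar factors. Given the matrices of a universal set closed under inverses, the Solovay–Kitaev algorithm efficiently approximates any target within $\epsilon$ by a product of $O(\log^4(1/\epsilon))$ gates. The product depends on the matrices, which must be known to high accuracy.

A quantum finite automaton reads inputs of unbounded length, so no fixed accuracy seems sufficient for it. Freivalds and Bonner [9] met this difficulty in inductive inference. They separated quantum from probabilistic learners by means of rotations through one radian, and closed by asking about imperfect implementations. They observed that almost every angle yields a separation. However, the class of functions to be learned then changes with the angle. One would like a single task that all implementations perform.

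We show that such a task exists, for a reason that goes beyond learning. A random sequence of gate names, drawn without looking at the gates, can turn any universal set into a fixed standard one, apart from a change of basis. Suppose the gates are at distance at least $\kappa$ from every non-universal set, and failure is allowed with probability $\delta$. Then every target is implemented within $\epsilon$ by
$$\left(\frac{\log(1/\epsilon)}{\kappa\delta}\right)^{O(1)}$$
gates (Theorem 3.1). For three or more gates, the dependence on each parameter is optimal up to the exponent (Theorem 5.6).

The next two Sections describe the models and the earlier work. Sections 4 and 5 construct the compiler, and Section 6 returns to learning.

## 2. Limited memory learning

In the model of Gold [12], a machine reads the values $f(0),f(1),\ldots$ of a total recursive function and occasionally conjectures a program. It *identifies $f$ in the limit* if its sequence of conjectures ends with, or stabilizes on, a program for $f$. It identifies $f$ *finitely* if it makes one conjecture, which is correct, and stops.

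Machines with constant memory were studied by Freivalds and Smith [10]. We use the form adopted in [9]. The learner is a finite automaton which sees each value through a finite partition of the integers, and which can conjecture only the value it is reading. We number an acceptable programming system as $\phi_3,\phi_4,\ldots$, so that $0,1,2$ are data and are never conjectured. Functions are written as strings of their values. Write $V\in PrLEX\langle p\rangle$ if some probabilistic learner of this kind identifies every $f\in V$ in the limit with probability at least $p$.

The quantum learner of [9] is fragile. If its angles are replaced by nearby rational multiples of $\pi$, it reaches only finitely many amplitude distributions on its class. A probabilistic automaton then simulates it, and the lower bound of [9] applies to it.

## 3. Words in unknown gates

Fix $d\ge2$ and let $G=PU(d)$, the unitary group modulo scalars. It is compact, connected and simple. The Hilbert–Schmidt norm on its Lie algebra $\mathfrak g=\mathfrak{su}(d)$ defines a bi-invariant distance, and we put $|g|=\operatorname{dist}(g,1)$. The distance between tuples is the largest distance between corresponding entries. Changing a gate by $\epsilon$ changes outcome probabilities by at most $2\epsilon$.

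A *frame* is a continuous automorphism of $G$, that is, conjugation by a unitary or antiunitary operator. Frames are isometries, and they form a compact group under the uniform distance.

A group word $w$ in $k$ letters defines a map $G^k\to G$. For all tuples $a,a'$ and frames $\theta$,
$$w(\theta(a))=\theta(w(a)),\qquad \operatorname{dist}(w(a),w(a'))\le \operatorname{len}(w)\operatorname{dist}(a,a').\tag{1}$$
By the first identity, words chosen without knowledge of $a$ can implement their targets at best up to a frame.

A word is *positive* if it contains no inverse letters; the empty word is allowed. Only positive words can be executed, since an unknown gate does not come with its inverse. A closed submonoid of $G$ is a subgroup, so positive words take a dense set of values at any universal tuple. The *margin* $\kappa(a)$ is the distance from $a$ to the non-universal tuples. We shall see that it is positive whenever $a$ is universal.

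Inverses were removed from the Solovay–Kitaev theorem, for known gates, by Bouland and Giurgică-Tiron [4]; see also Bouland, Shyaka and Zhang [5]. Composite pulses, as in Brown, Harrow and Chuang [6], cancel unknown errors of a prescribed form. Sardharwalla, Cubitt, Harrow and Linden [15] invert a completely unknown unitary by interleaving it with exact, randomly chosen control gates. The recent preprint [18] corrects small fixed errors in a known nominal set of pulses, with doubly exponential convergence and up to a common frame.

The last two results are the closest to ours that we know. They need gates that are known exactly, or gates that are close to known ones. We need neither.

**Theorem 3.1.** *Let $d,k\ge2$. There are a constant $C$ and an algorithm with the following properties.*

1. *Given $\kappa,\delta\in(0,\frac12]$, the algorithm draws a seed, a uniformly random bit string whose length depends only on $\kappa$ and $\delta$.*
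2. *From the seed, a target $u\in G$ and $\epsilon\in(0,\frac12]$, it computes a positive word $w_{u,\epsilon}$ in $k$ letters. The running time and the length of the word are at most $(\log_2(1/\epsilon)/(\kappa\delta))^C$.*
3. *For every $a\in G^k$ with $\kappa(a)\ge\kappa$, with probability at least $1-\delta$ there is a frame $\theta$ such that*
$$\operatorname{dist}(w_{u,\epsilon}(a),\theta(u))\le\epsilon\quad\text{for all }u\text{ and }\epsilon.$$

When such a frame exists, we call the seed *good* for $a$.

## 4. Correcting small errors

We first treat gates near one particular triple. Proposition 4.2 is a local statement of the kind found in [18], and we claim no novelty for it. We prove the exact form that we need.

Put $\omega=e^{2\pi i/d}$ and $\zeta=e^{2\pi i/d^3}$. Let $X$ be the cyclic shift $|j\rangle\mapsto|j+1\rangle$, let $F=(\omega^{jl}/\sqrt d)$, and let $T=\operatorname{diag}(\zeta,1,\ldots,1)$. The *standard triple* is $s=(X,F,T)$. The orders of its entries divide $4d^3$. Hence every element of the group $\Gamma\subset G$ that it generates is the value at $s$ of a positive word.

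The subgroup $\Gamma_0=\langle X,T\rangle$ contains all diagonal matrices whose diagonal entries are powers of $\zeta$, and its order divides a power of $d$. It contains $Z=FXF^{-1}=\operatorname{diag}(\omega^j)$, and hence the Pauli group $P=\langle X,Z\rangle$, of order $d^2$ in $G$. Recall that $F$ normalizes $P$ and that
$$\sum_{p\in P}\operatorname{Ad}p=0\quad\text{on }\mathfrak g.\tag{2}$$
Let $R\subset\operatorname{End}\mathfrak g$ be the ring of integer combinations of the operators $\operatorname{Ad}g$, $g\in\Gamma$.

**Lemma 4.1.** *The triple $s$ is universal, and $R$ contains the scalar $1/d$.*

**Proof.** Let $E\ne0$ be a $\Gamma$-invariant complex space of traceless matrices. It contains a non-diagonal matrix, since conjugation by $F$ takes traceless diagonal matrices to matrices with zero diagonal. The diagonal elements of $\Gamma_0$ act on the off-diagonal matrix units by distinct nontrivial characters. So whenever a member of $E$ has a nonzero off-diagonal entry, the corresponding unit lies in $E$. The conjugate of that unit by $F$ has no zero entry. Thus $E$ contains all off-diagonal units, hence all $X^j$ and $Z^j$ with $0<j<d$, hence all traceless matrices. By Burnside's theorem, the real span of $R$ is $\operatorname{End}\mathfrak g$.

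The matrix $g=TFT^{-1}F^{-1}$ preserves the plane spanned by $|0\rangle$ and $F|0\rangle$. On this plane it has determinant 1 and trace
$$t=2-\lambda+\lambda/d,\qquad \lambda=|1-\zeta|^2.$$
Consequently $y=2+\operatorname{Ad}g+\operatorname{Ad}g^{-1}\in R$ has the eigenvalue $t^2$.

Let $q$ be a prime dividing $d$, and $v$ a valuation of $\mathbb Q(\zeta)$ with $v(q)>0$. If $d$ is not a prime power, $1-\zeta$ is a unit. Otherwise $v(1-\zeta)=v(q)/[\mathbb Q(\zeta):\mathbb Q]\le v(q)/4$. In both cases $v(\lambda)<v(d)$, and so $v(t)<0$.

In particular $t^2$ is not an algebraic integer, and $g$ has infinite order in $G$. The Lie algebra of the closure of $\Gamma$ is therefore nonzero and invariant. It equals $\mathfrak g$, so $s$ is universal.

Moreover $q$ is invertible in $\mathbb Z[t^2]$. Otherwise a maximal ideal containing $q$ would give, by Chevalley's extension theorem, a valuation with $v(q)>0$ and $v(t)\ge0$. Hence $d\,h(t^2)=1$ for some integer polynomial $h$.

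All elements of $R$ are algebraic over $\mathbb Q$, since they are represented by matrices over $\mathbb Q(\zeta)$. Write the minimal polynomial of $y$ as $h_0h_1$, where $h_0$ is that of $t^2$. Some integer multiple $z$ of $h_1(y)$ is a nonzero element of $R$, and $z=d\,h(y)z$ because $h_0$ divides $1-dh$. So the two-sided ideal $J=\bigcap_j d^jR$ is nonzero.

The real span of $J$ is a nonzero ideal of $\operatorname{End}\mathfrak g$, hence all of it. Therefore $J$ contains an invertible operator. The minimal polynomial of this operator has a nonzero constant term, so $J$ contains a nonzero integer $N$. The ring $R\cap\mathbb Q$ then contains $N/d^j$ for all $j$, and hence contains $1/d$. □

**Proposition 4.2.** *There are a triple $\Phi$ of positive words in three letters and constants $\eta_0,C_0>0$ with the following property. If $\operatorname{dist}(e,\theta_0(s))=\eta\le\eta_0$ for a frame $\theta_0$, then some frame $\theta$ within $C_0\eta$ of $\theta_0$ satisfies*
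$$\operatorname{dist}(\Phi^n(e),\theta(s))\le3\cdot2^{-2^n}\quad\text{for all }n,$$
*where $\Phi^n$ is the $n$-th iterate of $\Phi:G^3\to G^3$.*

**Proof.** For a word $w$, define its derivative $D(w)\in R^3$ by
$$w(e^{\xi_1}s_1,e^{\xi_2}s_2,e^{\xi_3}s_3)=\exp\Big(\sum_iD(w)_i\xi_i+O(\|\xi\|^2)\Big)\,w(s).$$
Then $D(vw)=D(v)+\operatorname{Ad}v(s)\,D(w)$. We use the cocycle argument for local rigidity, as in Weil [17], with coefficients in $R$.

The set $L=\{D(r):r(s)=1\}$ is a left $R$-submodule of $R^3$. The formula $c(w(s))=D(w)+L$ defines a map $c:\Gamma\to R^3/L$ with $c(gh)=c(g)+g\,c(h)$. By Lemma 4.1 we may form the average $\tau$ of $c$ over $\Gamma_0$. Summing over $h\in\Gamma_0$ shows that $c'(g)=c(g)-(1-g)\tau$ vanishes on $\Gamma_0$.

For $p\in P$ write $pF=Fp'$ with $p'\in P$. Applying $c'$ gives $p\,c'(F)=c'(F)$. By (2), $d^2c'(F)=0$, so $c'(F)=0$. After lifting $\tau$ to $R^3$, we therefore have words $\Phi_i$ with
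$$\Phi_i(s)=s_i,\qquad D(\Phi_i)=(1-\operatorname{Ad}s_i)\tau.\tag{3}$$

To make them positive we use the self-correcting sequence of [4]. Take positive words $u,v$ with $u(s)=X$ and $v(s)=Z$, where $v$ begins with any prescribed letter. Put $N_X=\sum_{j=0}^{d-1}\operatorname{Ad}X^j$, and define $N_Z$ likewise. By (2), $N_XN_Z=N_ZN_X=0$. The word $(vu^d)^{d-1}v$ has value 1 at $s$, and derivative
$$N_ZD(v)+(N_Z-1)N_XD(u)=N_ZD(v)-N_XD(u).$$
Hence $(vu^d)^{d-1}v\,(uv^d)^{d-1}u$ has value 1 and derivative 0. Deleting its first letter leaves a positive word with the same value and derivative as the inverse of that letter. Substituting such words for the inverse letters preserves (3).

By (3), to first order $\Phi$ sends the perturbed triple to the conjugate of $s$ by $\exp(\sum_i\tau_i\xi_i)$. In view of (1), there is thus $C_1\ge1$ such that a triple at small distance $\eta$ from $\theta_0(s)$ is sent to within $C_1\eta^2$ of $\theta_1(s)$, for a frame $\theta_1$ within $C_1\eta$ of $\theta_0$.

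Take $\eta_0\le1/(2C_1)$ small enough, and iterate. The successive errors satisfy $\epsilon_{n+1}\le\epsilon_n/2$ and $C_1\epsilon_n\le2^{-2^n}$. The frames $\theta_n$ converge to a frame $\theta$, and $\theta_n$ is within $2C_1\epsilon_n$ of $\theta$. □

Let $S$ be the compact set of all triples $\theta(s)$, and put
$$B=\{e\in G^3:\operatorname{dist}(e,S)<\eta_0\}.$$
Every triple in the closure $\overline B$ is universal, because the closed subgroup it generates contains some $\theta(s)$. A tuple $a$ is therefore universal exactly when $W(a)\in B$ for some triple $W$ of positive words. This is an open condition, so universal tuples have positive margin.

## 5. Correcting arbitrary errors

Three long random words land in $B$ with a small constant probability. We cannot repeat the attempt until it succeeds, since success is never observed. Instead we construct words which, given two attempts, produce a successful one whenever either was successful. The first step is a word that does almost nothing after a success, but acts as we please at one given unsuccessful point.

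**Lemma 5.1.** *Let $a\in G^k$ be universal, $e\in G^3\setminus S$, $g\in G$ and $\epsilon>0$. There is a word $w$ in $k+3$ letters such that $|w|\le\epsilon$ throughout $G^k\times S$, and $\operatorname{dist}(w(a,e),g)<\epsilon$.*

**Proof.** Let $H\subset G\times G$ be the closed subgroup generated by the pairs $(s_i,e_i)$. Its first projection is onto, so $H\cap(G\times1)$ is normal in $G\times1$. Suppose this intersection is trivial. The second projection is then injective, and it is onto because $\dim H\ge\dim G$. So $H$ is the graph of a continuous surjective homomorphism taking $e$ to $s$. By simplicity this is a frame, contrary to $e\notin S$. Hence $G\times1\subset H$.

For $q=(q_p)_{p\in P}\in G^P$ consider the map $\Theta_q(y)=\prod_pq_pyq_p^{-1}$, with the factors in a fixed order. It fixes 1. Its derivative there is 0 when $q_p=p$ for all $p$, by (2), and is $d^2$ times the identity when all $q_p=1$. So there is a small $\eta>0$ such that, for $|y|\le\eta$,
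$$|\Theta_q(y)|\le|y|\quad\text{if all }\operatorname{dist}(q_p,p)\le\eta,\qquad\quad |\Theta_q(y)|\ge2|y|\quad\text{if all }|q_p|\le\eta.$$
Since $G\times1\subset H$, we can choose words $q_p$ in the last three letters with $\operatorname{dist}(q_p(s),p)\le\eta$ and $|q_p(e)|\le\eta$. The first inequality then applies at every point of $S$, by (1), and the second applies at $e$.

If $|y|\ge\eta$, simplicity shows that $g$ is a product of conjugates of $y^{\pm1}$. By density, some product of conjugates of $y^{\pm1}$ by values of words at $a$ is at distance less than $\epsilon$ from $g$. The same expression works for all nearby $y$. By compactness, a bounded number $N\ge1$ of factors suffices for all $y$ with $|y|\ge\eta$.

Thom [16, Corollary 1.2] proved that there are nontrivial words in two letters whose values on $U(d)^2$ are uniformly as close to the identity as desired. Such a word is not identically 1 on $G^2$, because $G$ contains a free group of rank two. Substituting suitable words for its letters, and using the universality of $a$, we obtain a word $y_0$ in the first $k$ letters with
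$$y_0(a)\ne1,\qquad |y_0|\le\min(\eta,\epsilon/N)\ \text{ on }G^k.$$

Define the words $y_{n+1}=\Theta_q(y_n)$. On $G^k\times S$ they all satisfy $|y_n|\le\epsilon/N$. At $(a,e)$, the number $|y_n|$ at least doubles until it exceeds $\eta$. For that $n$, a product of at most $N$ conjugates of $y_n^{\pm1}$ is the required word. □

This word contains inverses. To remove them, we carry along a tuple $b$ of candidates for the inverses of the gates. Name the entries of $(a,b,e)\in G^k\times G^k\times G^3$ by letters $x_i,y_i,z_j$, and put
$$\Delta=\{(a,b,e):\ b_i=a_i^{-1}\text{ for all }i,\ e\in S\}.$$

**Lemma 5.2.** *Let $t=(a,b,e)$, with $a$ universal and $b,e$ arbitrary. For every word $w$ in the letters $x,z$, there are positive words in $x,y,z$ which equal $w$ on $\Delta$ and are arbitrarily close to $w$ at $t$.*

**Proof.** It suffices to treat $z_j^{-1}$ and $x_i^{-1}$. The word $z_j^{4d^3n-1}$ equals $z_j^{-1}$ on $\Delta$. By compactness, $e_j^{4d^3n}$ is arbitrarily close to 1 for suitable $n\ge1$. This settles $z_j^{-1}$.

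If $a_lb_l=1$ for all $l$, use $y_i$ for $x_i^{-1}$. Otherwise consider the positive words in $x,y$ that equal 1 on $\Delta$, and let $H$ be the closure of their values at $t$. It is a closed monoid, hence a group. It contains every $a_lb_l$, so it is nontrivial. Also $a_lHb_l\subset H$, whence
$$a_lHa_l^{-1}=(a_lHb_l)(a_lb_l)^{-1}\subset H.$$
As $a$ is universal, $H$ is normal, and so $H=G$. Choose such a word $r$ with $r(t)$ close to $b_i^{-1}a_i^{-1}$, and use $y_ir$. □

The next proof alternates contraction with random jumps. That scheme comes from [15], where both steps are made with exact control gates. Here they must be made from the unknown gates themselves.

**Proposition 5.3.** *Let $K$ be a compact set of universal $k$-tuples. There is a constant $C_K$ such that, for every $\delta\in(0,\frac12]$, one can sample in time polynomial in $1/\delta$ a triple $W$ of positive words of length at most $\delta^{-C_K}$, with*
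$$\Pr[W(a)\in B]\ge1-\delta\quad\text{for every }a\in K.$$

**Proof.** On the compact space $Y=K\times G^k\times G^3$ put
$$\rho(a,b,e)=\max\{|a_1b_1|,\ldots,|a_kb_k|,\operatorname{dist}(e,S)\}.$$
Its zero set is $\Delta\cap Y$. A *move* is a map $Y\to Y$ which keeps $a$ and replaces each entry of $b$ and $e$ by a positive word in $a,b,e$. Compositions of moves are moves.

Choose positive words $u_p,v_p$ with $u_p(s)=p$ and $v_p(s)=p^{-1}$. Define a move $\chi$ by
$$e'=\Phi(e),\qquad b_i'=b_i\prod_{p\in P\setminus\{1\}}u_p(e')\,a_ib_i\,v_p(e').$$
If $\rho$ is small, the proof of Proposition 4.2 places $e'$ within $O(\rho^2)$ of some $\theta(s)$. Then $a_ib_i'$ is within $O(\rho^2)$ of $\prod_{p\in P}\theta(p)\,a_ib_i\,\theta(p)^{-1}$, which by (2) is within $O(\rho^2)$ of 1. So for some $0<\eta\le\eta_0$ we have $\rho\circ\chi\le\rho/2$ on the open set $U=\{\rho<\eta\}$.

We claim that for each $t=(a,b,e)\in Y$, some move sends both $t$ and all of $\Delta\cap Y$ into $U$. If $e\notin S$, take words $w_j$ from Lemma 5.1 with $g=s_je_j^{-1}$ and $\epsilon=\eta/2$. If $e\in S$, take the $w_j$ empty. The substitution $y_i\mapsto x_i^{-1}$, $z_j\mapsto w_jz_j$ has the claimed effect, and Lemma 5.2 replaces it by a move.

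By compactness, finitely many of these moves $\psi_1,\ldots,\psi_N$ have the property that the open sets $\psi_j^{-1}(U)$ cover $Y$. Repeating some, we make $N$ a power of two. Each of these sets contains $\Delta\cap Y$, so for a large enough $n$ they all contain $\{\rho\le2^{-n}\eta\}$. The $N$ moves $\psi_j\circ\chi^n$ now have two properties:

- each of them maps $U$ into $U$;
- every point of $Y$ is mapped into $U$ by at least one of them.

Start from $(a,1,1)$ and apply $r=\lceil N\ln(1/\delta)\rceil$ of these moves, chosen independently and uniformly. The result is outside $U$ with probability at most $(1-1/N)^r\le\delta$. Its last three entries are positive words in $a$, and these words do not depend on $a$. Each move multiplies lengths by at most a constant, which gives the length bound. □

It remains to make the dependence on the gates explicit.

**Lemma 5.4.** *There are constants $C_2$ and $\beta\in(0,1)$, depending on $d$ and $k$, such that for every $\kappa\in(0,\frac12]$ one can sample a triple $W$ of positive words of length at most $\kappa^{-C_2}$ with $\Pr[W(a)\in B]\ge\beta$ whenever $\kappa(a)\ge\kappa$.*

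**Proof.** Fix positive dyadic probabilities $\mu_0,\ldots,\mu_k$ for the empty word and the $k$ letters. Let the three words be independent products of $n$ independent draws.

By the Peter–Weyl theorem there is a real, finite combination $f$ of matrix coefficients on $G^3$ with $f\le\mathbf 1_B$ and $\int f=2\beta>0$. For an irreducible unitary representation $\pi$ of $G$ put $M_\pi(a)=\mu_0I+\sum_{i\ge1}\mu_i\pi(a_i)$. Then
$$\Big|\mathbb E f(W(a))-\int f\Big|=O\big(\max_\pi\|M_\pi(a)\|^n\big),$$
where $\pi$ runs over a fixed finite set of nontrivial irreducible representations.

If $\|M_\pi(a)\|=1$, strict convexity gives a nonzero vector fixed by all $\pi(a_i)$, so $a$ is not universal. Realize $G$ as a real algebraic group through $\operatorname{Ad}$. The function $1-\|M_\pi(a)\|$ is then continuous, nonnegative and semialgebraic on the compact set $G^k$. By the Łojasiewicz inequality [3, Corollary 2.6.7], it is at least a positive constant times a fixed power of the distance to its zero set. That distance is at least $\kappa(a)$. So $n=\kappa^{-O(1)}$ gives $\mathbb Ef(W(a))\ge\beta$. □

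**Proof of Theorem 3.1.** The set
$$K=(\overline B\times G^3)\cup(G^3\times\overline B)$$
is a compact set of universal 6-tuples, and it depends only on $d$. Put $p_j=(1-\beta)^{(3/2)^j}$. We construct random triples $W_j$ with $\Pr[W_j(a)\notin B]\le p_j$ whenever $\kappa(a)\ge\kappa$.

Lemma 5.4 supplies $W_0$. To obtain $W_{j+1}$, draw two independent copies of $W_j$. Substitute their six words into an independent triple from Proposition 5.3, taken for $K$ with failure probability $\delta_j=p_j^{3/2}-p_j^2$. The six values lie outside $K$ with probability at most $p_j^2$. So $W_{j+1}$ fails with probability at most $p_j^2+\delta_j=p_{j+1}$.

Since $\delta_j\ge(1-\sqrt{p_0})\,p_j^{3/2}$, this step multiplies lengths by at most $p_j^{-C_3}$, for a constant $C_3$. Stop at the first $J$ with $p_J\le\delta$, and put $W=W_J$. If $J>0$, then $p_J>\delta^{3/2}$, and the total factor is
$$\prod_{j<J}p_j^{-C_3}\le p_J^{-2C_3}\le\delta^{-3C_3}.$$
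Thus $W$ has length $(\kappa\delta)^{-O(1)}$. As $J=O(1+\log\log(1/\delta))$, the same kind of bound holds for the sampling time. The random bits used form the seed.

Given $u$ and $\epsilon$, run the Solovay–Kitaev algorithm [7] for the known triple $s$, writing inverses as positive powers. It returns a positive word $v$ of length $O(\log^4(1/\epsilon))$ with $\operatorname{dist}(v(s),u)\le\epsilon/2$. Let $n$ be least with $3\operatorname{len}(v)\,2^{-2^n}\le\epsilon/2$, and output
$$w_{u,\epsilon}=v(\Phi^n(W)).$$
Here $2^n=O(\log(1/\epsilon))$, so the length of $\Phi^n$ is polylogarithmic in $1/\epsilon$.

If $W(a)\in B$, Proposition 4.2 gives a frame $\theta$ which does not depend on $u$ or $\epsilon$. By (1), $w_{u,\epsilon}(a)$ is within $\epsilon/2$ of $v(\theta(s))=\theta(v(s))$, and hence within $\epsilon$ of $\theta(u)$. □

Both the margin and the randomness can be dropped if we allow a null set of exceptions, and a frame that varies with the accuracy.

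**Corollary 5.5.** *There is a fixed family of positive words $w_{u,\epsilon}$, of length polylogarithmic in $1/\epsilon$, with the following property. For Haar-almost every $a\in G^k$, and all $\epsilon$ small enough in terms of $a$, some frame $\theta$ satisfies $\operatorname{dist}(w_{u,\epsilon}(a),\theta(u))\le\epsilon$ for all $u\in G$.*

**Proof.** For each $n\ge1$ draw a seed with $\kappa=\delta=2^{-n}$, and use it for $2^{-2^{n+1}}<\epsilon\le2^{-2^n}$. Fix a universal $a$. By the Borel–Cantelli lemma, almost surely all but finitely many seeds give $W(a)\in B$. Almost every tuple is universal, by Auerbach [2]. Fubini's theorem now provides one sequence of seeds that serves almost every $a$. □

**Theorem 5.6.** *Let $k\ge3$. There is $c>0$ such that the following holds for $\kappa,\delta,\epsilon\le c$. If random positive words $w_{u,\epsilon}$, $u\in G$, of length at most $L$ have property 3 of Theorem 3.1 for this $\epsilon$, then*
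$$L\ge c\max\{\log(1/\epsilon),\ 1/\kappa,\ \delta^{-1/(d^2-1)}\}.$$

**Proof.** The values of at most $k^{L+1}$ words must form an $\epsilon$-net in $G$. This gives the first bound.

By continuity, some $a$ has margin exactly $\kappa$. Words take non-universal tuples to non-universal tuples. So by (1), the values at $a$ of the words for $X,F,T$ form a triple of margin at most $L\kappa$. For a good seed this margin is at least $\kappa(s)-\epsilon$. This gives the second bound.

For the third, choose a position $i$ uniformly, let $a_i$ be Haar-random, and fill the other positions with a fixed universal $(k-1)$-tuple. These tuples form a compact set of universal tuples, so their margins exceed $\kappa$ when $c$ is small. Fix the seed and put $w=w_{X,\epsilon}$. Success requires $|w(a)|\ge|X|-\epsilon>|X|/2$, so the empty word always fails.

Otherwise $w$ contains some letter $x_i$. Gerstenhaber and Rothaus [11] proved that a word in one variable, with constants from $U(d)$ and nonzero exponent sum, maps $U(d)$ onto itself. Hence $w(a)=1$ for some value of $a_i$. By (1), $w$ fails on the ball of radius $|X|/(2L)$ about that value. Every seed therefore fails on a fraction $\Omega(L^{-(d^2-1)})$ of our tuples. Averaging over seeds gives $\delta=\Omega(L^{-(d^2-1)})$. □

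## 6. Limited memory learning with unknown gates

For a pair $a=(a_0,a_1)\in G^2$, let $M(a)$ be the following quantum finite automaton, of the general kind admitted in [9]. Its memory is a $d$-dimensional register, initially $|0\rangle$, and a flag, initially raised.

- On the value 0 or 1, it applies $a_0$ or $a_1$.
- On the value 2, it measures whether the register is in the state $|0\rangle$. If so, it lowers the flag with probability $\frac12$. In either case it resets the register to $|0\rangle$.
- On a larger value, it conjectures that value if the flag is raised. It then raises the flag.

We identify a positive word in two letters with the binary string that makes $M(a)$ execute it. Against classical learners we need a uniform version of the convergence argument in [9]. The distance between two stochastic matrices will be the largest total variation distance between corresponding rows.

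**Lemma 6.1.** *Given $n$ and a rational $\gamma>0$, one can compute $j\ge1$ such that $Q^{in!}$ and $Q^{(i+1)n!}$ are within $\gamma$, for all $i\ge j$ and all $n\times n$ stochastic matrices $Q$.*

**Proof.** All periods of $Q$ divide $n!$, so $Q^{in!}$ converges. The distance in question is continuous in $Q$, nonincreasing in $i$, and tends to zero. By Dini's theorem it does so uniformly. For a given $j$ the condition is a first-order sentence over the reals, which is decidable by Tarski's theorem. □

Choose $n_0\ge1$ so that some pair has margin at least $2^{-n_0}$. For each *level* $t\ge n_0$, list all seeds of Theorem 3.1 for $k=2$, $\kappa=2^{-t}$ and $\delta=\frac1{50}$. Let $L$ be the number of pairs consisting of a seed and an element $p\in P$. By adding unused bits to the seed, assume $L\ge t$. Put $m=2^{\lceil3L/4\rceil}$, and take $j$ from Lemma 6.1 for $n=t$ and $\gamma=2^{-t}/(Lm)$.

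For each seed and each $p$, compile a $t!$-th root of $p$ into a word $\alpha$, with accuracy $1/(100(jd+1)t!)$. Call $\alpha^{jd\,t!}$ the *idle block* and $\alpha^{(jd+1)t!}$ the *active block*. If the seed is good for $a$, with frame $\theta$, these act within $\frac1{100}$ of $1$ and of $\theta(p)$ respectively. Powers of a root were used similarly, with exact gates, by Ambainis and Yakaryılmaz [1].

A *test* of level $t$ for a program $r$ is the string
$$(\beta_1\,2\,\beta_2\,2\cdots\beta_L\,2\,r)^m,$$
where the $\beta_l$ are the $L$ idle blocks in an *idle test*, and the $L$ active blocks in an *active test*. Both tests are computable from $t$ and $r$. The active test is the longer one, since some seed is good for some pair, and so some $\alpha$ is nonempty.

**Definition 6.2.** For $n\ge n_0$ and $1\le i\le n$, let $f_{n,i}$ consist of tests for $r_1,\ldots,r_n$ at level $n$, then at level $n+1$, and so on. At each level, only the $i$-th test is active. The programs $r_1,\ldots,r_n$ are chosen by the $n$-fold recursion theorem (see [14]) so that $\phi_{r_i}=f_{n,i}$. Let $V$ be the class of all $f_{n,i}$.

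**Theorem 6.3.** *$V\notin PrLEX\langle p\rangle$ for every $p>0$.*

**Proof.** Consider a probabilistic learner with at most $n$ states. The functions $f_{n,1},\ldots,f_{n,n}$ are distinct, as their large values occur in different positions. Let $f_{n,0}$ be the string with the same programs and with all tests idle.

Couple the runs on $f_{n,i}$ and $f_{n,0}$ block by block; no conjectures are made inside blocks. At level $t$ at most $Lm$ blocks differ, and by Lemma 6.1 each separates the runs with probability at most $2^{-t}/(Lm)$. The two sequences of conjectures thus agree with probability at least $1-2^{1-n}$.

On $f_{n,0}$, the $n$ events of converging to a program for $f_{n,i}$ are disjoint. So the success probabilities on the $n$ functions sum to at most $1+n2^{1-n}\le2$. One of them is at most $2/n$, and $n$ can be taken arbitrarily large. □

**Theorem 6.4.** *For every universal pair $a$, the automaton $M(a)$ identifies every function in $V$ in the limit with probability 1.*

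**Proof.** We amplify a gap between exponentially small probabilities, in the manner of Freivalds [8]. Consider a level $t$ with $2^{-t}\le\kappa(a)$; only finitely many levels are excluded. Let $q_l$ be the probability that the measurement after $\beta_l$ finds the register outside $|0\rangle$. Each of the $m$ repetitions in a test independently produces a conjecture with probability $2^{-L}\prod_l(1+q_l)$.

In an idle test, the mean of the $q_l$ is at most $\frac1{50}+\frac1{50}$. So the test produces a conjecture with probability at most
$$m\,2^{-L}e^{0.04L}\le2^{1-0.19L}.$$

By (2), the mean of $|\langle0|\theta(p)|0\rangle|^2$ over $p\in P$ is $1/d\le\frac12$ in every frame. In an active test, the mean of the $q_l$ is therefore at least $\frac{49}{50}(\frac12-\frac1{50})>0.45$. Since $1+q\ge2^q$ on $[0,1]$, the test produces no conjecture with probability at most
$$(1-2^{-0.55L})^m\le\exp(-2^{0.2L}).$$

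As $L\ge t$, both bounds are summable over the levels. On $f_{n,i}$, almost surely only finitely many idle tests produce a conjecture, and all but finitely many active tests do. The conjectures then stabilize on $r_i$. □

In $M(a)$, the flag and the reset are exact. For the small errors asked about in [9], no exact transition is needed. Consider automata with $d$ states and three unitary transition matrices, for the values 0, 1 and "larger". After the update on a value $r\ge3$, such an automaton measures whether it has left its initial state $|0\rangle$. If so, it conjectures $r$ and stops.

**Theorem 6.5.** *Let $(a_0,a_1)$ be universal and $0<\gamma<1$. There is a class outside $PrLEX\langle\gamma\rangle$ which is finitely identified, with probability at least $1-\gamma$, by every such automaton whose matrices are sufficiently close to $(a_0,a_1,1)$.*

**Proof.** Fix an integer $h>2/\gamma$ and a small $\eta>0$. Choose positive words $W$ with $W(a_0,a_1)$ so close to $s$ that, for all nearby pairs, Proposition 4.2 gives a frame within $\eta$ of the identity. Compile with this $W$, as in the proof of Theorem 3.1.

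For every $n$, form idle and active blocks from an $n!$-th root of $X$, taking $j$ from Lemma 6.1 with tolerance $1/h$. Choose the accuracy so that they act within $2\eta$ of $1$ and of $X$ for all nearby pairs. Put into the class the $h$ functions $\beta_1r_1\cdots\beta_hr_h0^\infty$ in which exactly one block $\beta_i$ is active. By the recursion theorem, let $r_i$ be a program for the $i$-th of them.

If the blocks acted exactly as $1$ and $X$, and the third matrix were $1$, identification would be certain. The actual run differs from this one in at most $2h$ unitaries, each by $O(\eta)$. It succeeds with probability $1-O(h\eta)\ge1-\gamma$, for $\eta$ small enough.

For a probabilistic learner with $n$ states, the coupling of Theorem 6.3 bounds the sum of the $h$ success probabilities by 2. One of them is less than $\gamma$. □

## 7. Conclusions

In fixed dimension, efficient compilation up to a frame requires that the gates be universal, but it does not require knowing them. The advantage of quantum over probabilistic finite-memory learning accordingly does not rest on finely tuned parameters. It holds for one fixed class and all universal pairs of gates, and it holds for identification in the limit, which was the original aim of [9].

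The unitarity of the gates matters. Suppose each step is followed by depolarizing noise of a fixed positive rate. The resulting states then lie in a fixed polytope of density matrices, whose vertices, together with the initial state, serve as the states of an equivalent probabilistic automaton. So any amount of such noise destroys the advantage, while systematic unitary errors of any size leave it intact as long as the gates stay universal.

We have not estimated the exponent in Theorem 3.1, which comes partly from compactness, and we make no claim of practicality. Its best value and its dependence on $d$ remain open.
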